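# A Minimax Comparison Theorem for Fréchet Regression: Negative Curvature Absorbs Noise of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how curvature enters the minimax risk of Fréchet regression. Suppose that the responses lie in an $m$-dimensional $\mathrm{CAT}(K)$ manifold and that the noise is isotropic, has size at most $D$, and is arbitrarily heteroscedastic. The uniform minimax risk is shown to be asymptotically largest on the model space of curvature $K$. There it equals, including the constant, the risk of Gaussian regression with variance $m/(4\lambda)$, where $\lambda$ is the first Dirichlet eigenvalue of a ball of radius $D$. For $K<0$ the formula remains valid and finite at $D=\infty$, with no moment condition. It extends to all irreducible symmetric spaces of noncompact type, including covariance matrices of unit determinant. Without isotropy, negative curvature still absorbs the noise in every direction but one. In any complete separable $\mathrm{CAT}(K)$ space with $K<0$, the Fréchet median of any distribution has a confidence region that is isometric to a subset of the real line up to an error $O(1/\sqrt{|K|n})$.

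## 1 Introduction

Fréchet regression (Petersen and Müller, 2019) describes a response $Y$ in a metric space $(\mathcal M,d)$ through the conditional Fréchet mean
$$\mu(x)=\operatorname*{arg\,min}_{z\in\mathcal M}\mathbb E[d^2(Y,z)\mid X=x].$$
Kimura and Bondell (2025) proposed to analyze this problem by comparison geometry, so that its difficulty is expressed through a curvature bound $K$. Their experiments suggest that negative curvature helps, especially under heteroscedasticity. Their bounds cannot explain this, because their convexity constant is the same for every $K\le0$.

The sharpest general bounds for Fréchet means in nonpositive curvature are proportional to the variance of the noise, as in Euclidean space (Le Gouic et al., 2023; Boukhateb et al., 2026; Schötz, 2026). For regression, Euclidean exponents are known under various conditions (Schötz, 2022; Im and Kurisu, 2026). The closest earlier results on the effect of curvature are due to Pennec (2019), who expands the variance of the sample mean of a fixed distribution, and Chang and Hu (2026), who compare minimax risks on surfaces of constant curvature when the response takes three fixed values. These works do not give a comparison theorem over all manifolds with a given curvature bound, nor a minimax result that is uniform in the size of the noise.

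This study provides both.

i) Under isotropic noise, the model space is the hardest $\mathrm{CAT}(K)$ manifold, and its minimax risk is computed exactly (Theorem 3.1). For $K<0$, the class of *all* isotropic noise laws is exactly as hard as Gaussian noise of variance $m/((m-1)^2|K|)$.

ii) On irreducible symmetric spaces of noncompact type, the corresponding variance is $m/(4\lambda_0)$, where $\lambda_0$ is the bottom of the spectrum of the Laplacian (Theorem 3.2).

iii) In $\mathrm{CAT}(K)$ spaces with $K<0$, which may be singular or infinite-dimensional, arbitrary noise can inflate a confidence region in only one direction (Theorem 3.5). If the directions of the noise are spread out, the ordinary Fréchet estimator satisfies a bound that does not depend on the scale of the noise (Theorem 3.7).

Several classical ideas are used. The kernel and the form of the exact constant come from Korostelev (1993). The passage from least Fisher information to a minimax estimating equation is due to Huber (1964), and its link with Dirichlet eigenvalues appears, for priors, in Bickel (1981). The eigenvalue comparisons are those of McKean (1970) and Cheng (1975). That points at infinity can determine a barycenter is the idea behind Douady and Earle (1986) and Besson et al. (1995).

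## 2 Notation

Standard facts on $\mathrm{CAT}(K)$ spaces and Alexandrov angles $\angle_z(y,y')$ can be found in Bridson and Haefliger (1999). A *$\mathrm{CAT}(K)$ manifold* is a complete Riemannian manifold of dimension $m\ge2$ with sectional curvature at most $K$, which is simply connected if $K\le0$ and has injectivity radius at least $\pi/\sqrt K$ if $K>0$. The model space is denoted by $\mathbb M^m_K$. Let $\mathrm{sn}_K$ solve $f''+Kf=0$ with $f(0)=0$ and $f'(0)=1$, and let $\mathrm{ct}_K=\mathrm{sn}_K'/\mathrm{sn}_K$. For $K<0$, write $\kappa=\sqrt{-K}$.

**Definition 2.1 (Admissible radius).** A radius $D>0$ is admissible if $D<\pi/(2\sqrt K)$ when $K>0$, if $D<\infty$ when $K=0$, and if $D\le\infty$ when $K<0$. The first Dirichlet eigenvalue of $-\Delta$ on a ball of radius $D$ in $\mathbb M_K^m$ is denoted by $\lambda_K(D)$. It is continuous in $D$, and for $K<0$ it decreases to $\lambda_K(\infty)=(m-1)^2|K|/4$.

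**Definition 2.2 (Isotropic noise).** A noise law at $z\in\mathcal M$ is the law of $\exp_z(RU)$, where $U$ is uniform on the unit sphere of $T_z\mathcal M$ and $R$ is an independent finite random variable with $0\le R\le D$.

**Definition 2.3 (Regression class).** Fix $\beta\in(0,1]$, $L>0$ and a closed ball $\Omega\subset\mathcal M$ of positive radius. The class $\mathcal P$ consists of all laws of $(X,Y)$ such that

- $X$ is uniform on $[0,1]^p$;
- the conditional law $\nu_x$ of $Y$ is a noise law at a point $\mu(x)\in\Omega$;
- $d(\mu(x),\mu(x'))\le L\|x-x'\|^\beta$ for all $x,x'$.

The law of $R$ may depend on $x$ in any measurable way. The point $\mu(x)$ is the conditional Fréchet mean whenever $\nu_x$ has a second moment. For an estimator based on $n$ independent observations, put
$$\mathrm{err}(\hat\mu_n)=\sup_{x\in\mathcal X_0}d(\hat\mu_n(x),\mu(x)),\qquad \mathcal X_0=[1/4,3/4]^p.$$

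**Definition 2.4 (Slope).** The slope of a geodesically convex function $F$ at $z$ is
$$|\nabla F|(z)=\sup_{z'\ne z}\frac{(F(z)-F(z'))_+}{d(z,z')}.$$
By convexity, it is the largest initial rate of decrease of $F$ along unit-speed geodesics from $z$.

## 3 Theory

Complete proofs are given in Appendix A.

### 3.1 Comparison Theorem for the Minimax Risk

Let $\omega_p$ be the volume of the unit ball of $\mathbb R^p$, and define
$$r_n(\sigma)=L^{\frac p{2\beta+p}}\left(\frac{p(p+\beta)}{\beta^2\omega_p}\cdot\frac{\sigma^2\log n}{n}\right)^{\frac\beta{2\beta+p}}.$$
This is the $p$-variate form of Korostelev's exact risk for real responses with $\mathcal N(0,\sigma^2)$ errors. Consider the following two statements, each required for every $\epsilon\in(0,1)$:
$$\inf_{\hat\mu_n}\sup_{\mathcal P}\mathbb P\big[\mathrm{err}(\hat\mu_n)\ge(1+\epsilon)r_n(\sigma)\big]\to0,\tag{U}$$
$$\inf_{\hat\mu_n}\sup_{\mathcal P}\mathbb P\big[\mathrm{err}(\hat\mu_n)\ge(1-\epsilon)r_n(\sigma)\big]\to1.\tag{L}$$

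**Theorem 3.1 (Minimax comparison).** Let $K\in\mathbb R$, let $D$ be admissible, and put
$$\sigma^2=\frac m{4\lambda_K(D)}.$$
Then (U) holds on every $m$-dimensional $\mathrm{CAT}(K)$ manifold, and (L) holds on $\mathbb M_K^m$.

*Sketch of Proof.* i) On the model space, the logarithmic gradient of the first eigenfunction is an estimating function. For every noise law, its mean derivative exceeds its variance by $\lambda/m$. ii) On a general manifold, a matrix differential equation yields an estimating function with the same mean derivative, and Hessian comparison shows that its variance is no larger. iii) With Korostelev's kernel, the unknown variances cancel from the Chernoff exponent. iv) The squared eigenfunction is a least favorable noise density. ∎

**Implications:** By Cheng (1975), $\lambda_K(D)$ is strictly decreasing in $K$, so the minimax risk on the model space is strictly increasing in $K$. The three signs of curvature separate as the noise grows.

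- On the whole sphere, $\mu$ ceases to be identifiable at $D=\pi/(2\sqrt K)$, since the uniform law on the equator is isotropic about both poles.
- In Euclidean space, $\sigma^2$ is proportional to $D^2$.
- For $K<0$, one has $\sigma^2\le m/((m-1)^2|K|)$ for every $D$, however large, heavy-tailed or irregular in $x$ the noise may be.

### 3.2 Symmetric Spaces

The space of covariance matrices contains flat planes, so Theorem 3.1 applies to it only with $K\ge0$. Nevertheless, it also absorbs noise, apart from the determinant.

**Theorem 3.2 (Exact risk under unrestricted noise).** Let $\mathcal M$ be an irreducible symmetric space of noncompact type and dimension $m$, and let $\lambda_0>0$ be the bottom of the spectrum of $-\Delta$. In Definition 2.3, admit as noise laws at $z$ all probability measures invariant under the identity component of the stabilizer of $z$. Then (U) and (L) hold with
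$$\sigma^2=\frac m{4\lambda_0}.$$

**Implications:** On these spaces, the cost of unrestricted noise is determined by the dimension and the spectral gap. Strictly negative sectional curvature is not needed.

### 3.3 Angle Inequalities and Confidence Regions

Isotropy and the manifold structure are now dropped. In the rest of Section 3, $\mathcal M$ is any complete separable $\mathrm{CAT}(-\kappa^2)$ space. Such a space may contain a line, and noise along a line is Euclidean noise. The next results show that this is the only obstruction.

**Lemma 3.3.** Let $\gamma\colon[0,t]\to\mathcal M$ be a unit-speed geodesic from $z$ to $z'\neq z$, and let $\varphi(s)=d(y,\gamma(s))$. Put $a=-\varphi'(0+)$, $c=\varphi'(t-)$ and
$$E_y(z,z')=d(z,z')-|d(y,z)-d(y,z')|.$$
Then, whatever the distance from $y$ to $\gamma$,
$$a+c\ge2\tanh\frac{\kappa E_y(z,z')}2,\qquad a+c\ge(1-|a|)\tanh(\kappa t).\tag{1}$$

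Let $Y_1,\dots,Y_n$ be independent, and let $w_i\ge0$ be deterministic weights with sum one. In regression, these are kernel weights and one conditions on the design. For $q\in\{1,2\}$, let $\hat\mu$ minimize
$$F_n(z)=\frac1q\sum_iw_id^q(Y_i,z),\qquad\text{and put}\qquad S_q(\eta)=\{z:|\nabla F_n|(z)\le\eta\}.$$
The case $q=2$ is the usual Fréchet estimator, and $q=1$ is the Fréchet median. For a target $\mu\in\mathcal M$, define
$$\psi_i=d(Y_i,\mu)^{q-1},\qquad V^2=\sum_iw_i^2\,\mathbb E\psi_i^2,\qquad b=|\nabla F|(\mu),$$
where $F=\mathbb E[F_n-F_n(\mu)]$ and $V$ is assumed finite. For $q=1$, $\psi_i=1$ and $V=\|w\|_2$. The bias $b$ vanishes if $\mu$ minimizes $F$.

**Lemma 3.4.** One has $\big(\mathbb E|\nabla F_n|(\mu)^2\big)^{1/2}\le b+\sqrt2\,V$.

Thus $S_q(\eta)$ is a confidence region for $\mu$ when $\eta$ is a suitable multiple of $b+V$. Its shape is described by a deterministic statement.

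**Theorem 3.5 (Confidence regions are one-dimensional).** For every sample, the following hold.

i) If $0<\eta\le1/10$, there is a 1-Lipschitz map $\pi\colon\mathcal M\to\mathbb R$ such that
$$|\pi(z)-\pi(z')|\le d(z,z')\le|\pi(z)-\pi(z')|+\frac{12\eta}\kappa\qquad\text{for all }z,z'\in S_1(\eta).$$

ii) Let $q=2$ and $\hat T=\sum_iw_id(Y_i,\hat\mu)$. If $0<\eta\le\hat T/20$, the same holds on $S_2(\eta)$ with additive error $24\eta/(\kappa\hat T)$.

*Sketch of Proof.* i) By (1), the distance to a typical observation almost preserves the distance between any two given points of $S_1(\eta)$. ii) One observation does this for four points at once, which suffices to construct $\pi$. iii) The mean is reduced to the median by reweighting the sample. ∎

**Corollary 3.6.** Let $(\nu_x)$ be any conditional laws with $\mathrm{TV}(\nu_x,\nu_{x'})\le L\|x-x'\|^\beta$. Let $\mu$ be a median of $\nu_x$, that is, a minimizer of $\int(d(y,\cdot)-d(y,o))\,d\nu_x(y)$ for a fixed $o\in\mathcal M$. Suppose that $w_i=0$ when $\|X_i-x\|>h$, and put
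$$\eta=2Lh^\beta+\sqrt2\,\|w\|_2\big(1+\sqrt{\log(1/\alpha)}\big).$$
Then $\mathbb P[\mu\in S_1(\eta)]\ge1-\alpha$, conditionally on the design.

**Implications:** With the usual bandwidth, this region is isometric to a subset of $\mathbb R$ up to an error $O(n^{-\beta/(2\beta+p)}/\kappa)$. For identically distributed data, the error is $O(1/(\kappa\sqrt n))$. The constants do not depend on the dimension or on the size of the noise. No such statement holds in the Euclidean plane, where dilating the sample dilates the region in both directions.

### 3.4 Concentration Independent of the Noise Scale

The remaining direction is controlled by the angular spread
$$\Theta=\inf_{z\ne\mu}\sum_iw_i\,\mathbb E\Big[\psi_i\big(1-2(\cos\angle_\mu(Y_i,z))_+\big)\Big],$$
where the cosine is read as $-1$ if $Y_i=\mu$.

**Theorem 3.7.** Let $q\in\{1,2\}$ and $\Theta>0$. For every $u\in(0,1)$,
$$\mathbb P\big[\tanh(\kappa\,d(\hat\mu,\mu))\ge u\big]\le\frac{90\,(b+V)}{u\,\Theta}.$$

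**Implications:** Consider the sample Fréchet mean of identically distributed data on a manifold, and write $Y=\exp_\mu(RU)$ without assuming isotropy. Then $b=0$ and $\Theta=\inf_{|v|=1}\mathbb E[R(1-|\langle U,v\rangle|)]$, which is positive unless the law lies on a geodesic. The theorem gives
$$d(\hat\mu,\mu)=O_{\mathbb P}\left(\frac{(\mathbb ER^2)^{1/2}}{\Theta}\cdot\frac1{\kappa\sqrt n}\right).$$
Multiplying $R$ by a constant leaves this bound unchanged, whereas the $\mathrm{CAT}(0)$ bound $(\mathbb ER^2/n)^{1/2}$ is multiplied by that constant.

## 4 Illustrative Examples

For $m=3$, the first eigenfunction is $\sin(\pi R/D)/\mathrm{sn}_K(R)$, so Theorem 3.1 gives
$$\sigma^2=\frac{3}{4(\pi^2/D^2-K)}.$$

| Response space | $D=1$ | $D=1.5$ | $D=10$ | $D=\infty$ |
|---|---|---|---|---|
| Sphere ($K=1$) | 0.085 | 0.221 | not identifiable | not identifiable |
| Euclidean ($K=0$) | 0.076 | 0.171 | 7.599 | $\infty$ |
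| Hyperbolic ($K=-1$) | 0.069 | 0.139 | 0.683 | 0.750 |

*Table 1: Equivalent Gaussian variance, evaluated from the formula.*

Next, consider $k\times k$ positive definite matrices of determinant one, with the metric $\mathrm{tr}((Z^{-1}dZ)^2)$. Here $m=(k-1)(k+2)/2$, and $\lambda_0=k(k^2-1)/48$ is the squared length of the half-sum of the positive roots. Theorem 3.2 covers every model $Y=\mu(X)^{1/2}Z\mu(X)^{1/2}$ in which the conditional law of $Z$ is invariant under conjugation by rotations. The eigenvalues of $Z$ are unrestricted, and
$$\sigma^2=\frac{6(k+2)}{k(k+1)}.$$

## 5 Conclusion

Under isotropic noise, the model space is extremal for Fréchet regression, and its exact risk is given by an eigenvalue of the Laplacian. In negative curvature this eigenvalue stays positive as the noise becomes unbounded. This gives a precise form to the advantage under heteroscedasticity suggested by Kimura and Bondell (2025). For general noise, the advantage persists in all directions but one.

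**Limitations:** The exact constants are asymptotic and require isotropy, $\beta\le1$, and knowledge of $\beta$, $L$ and $D$. They are attained by a two-step estimator, not by the Nadaraya–Watson Fréchet estimator. The numerical constants in Sections 3.3 and 3.4 are not optimized. The results compare response spaces; they do not claim that transforming a given data set adds information. An analogue of Theorem 3.5 for symmetric spaces of higher rank is left open.

## Appendix A: Proofs

### A.1 Proofs for Sections 3.1 and 3.2

The two theorems are proved together. Write $\lambda_*=\lambda_K(D)$ in Theorem 3.1. In Theorem 3.2, write $\lambda_*=\lambda_0$ and $D=\infty$. Put
$$W(u)=(1-\|u\|^\beta)_+,\qquad c_W=\int W^2=\frac{2\beta^2\omega_p}{(p+\beta)(p+2\beta)},\qquad\theta=\frac p{2\beta+p}.$$
For $r>0$, let $h=(r/L)^{1/\beta}$ and $N=nh^p$. The value $r=r_n=r_n(\sigma)$ is the solution of
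$$\frac{2\lambda_*}m\,c_W\,r^2N=\theta\log n.\tag{2}$$
If $r$ is a constant multiple of $r_n$, then $h^{-p}=n^{\theta+o(1)}$ and $N=n^{1-\theta+o(1)}$. All $o(\cdot)$ terms below are uniform over $\mathcal P$ and $\mathcal X_0$.

On a small ball $O$, vectors and tensors are written in a smooth orthonormal frame defined near $\overline O$. Differentiation in $z$ along this frame is denoted by $\partial$. A function of $(z,y)$ is called *tame* if, for some $\rho>0$, it is bounded on $\{z\in O,\ d(z,y)<D+\rho\}$ and is uniformly continuous in $z$ there, uniformly in $y$.

A *$(\lambda,\delta)$-score* on $O$ is a map $\Psi(z,y)\in\mathbb R^m$ with two properties. First, $\Psi$ and $\partial\Psi$ are tame. Second, for every $z\in O$ and every noise law at $z$, there is a number $A$ such that
$$\mathbb E\Psi(z,Y)=0,\qquad\|\mathbb E\,\partial\Psi(z,Y)-AI\|\le\delta,\qquad\sup_{|v|=1}\mathbb E\langle\Psi(z,Y),v\rangle^2\le A-\frac\lambda m.\tag{3}$$
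In particular, $A$ is bounded and $A\ge\lambda/m$.

**Lemma A.1.** For all $\lambda\in(0,\lambda_*)$, $\delta>0$ and $z_0\in\Omega$, there is a $(\lambda,\delta)$-score on a ball about $z_0$.

*Proof.* Condition (3) becomes stronger as $\lambda$ increases, so $\lambda$ may be increased.

*Setting of Theorem 3.2.* There is a positive solution of $\Delta\phi=-\lambda_0\phi$ on $\mathcal M$ (Sullivan, 1987). Average it over the compact stabilizer of a point, and transport the result by isometries. This gives an isometry-invariant function $\phi(z,y)>0$ that solves the equation in $z$.

By Harnack's inequality, interior elliptic estimates and homogeneity, the $z$-derivatives of $f=-\log\phi$ of orders one to three are bounded. Also, $\Delta f=\lambda_0+|\nabla f|^2$. Take $\Psi=\nabla_zf$.

The identity component of the stabilizer of $z$ acts irreducibly on $T_z\mathcal M$. Hence $\mathbb E\nabla f=0$, and $\mathbb E\,\mathrm{Hess}f$ and $\mathbb E\,\nabla f\otimes\nabla f$ are multiples of $I$. The difference $\partial\Psi-\mathrm{Hess}f$ is linear in $\Psi$, so it has mean zero. Therefore (3) holds with $A=(\lambda_0+\mathbb E|\nabla f|^2)/m$.

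*Setting of Theorem 3.1, Step 1: Hessians of distance functions.* Write $y=\exp_z(Ru)$ with $|u|=1$, and let $H(z,u,R)$ be the Hessian of $d(y,\cdot)$ at $z$. Hessian comparison gives
$$H\succeq\mathrm{ct}_K(R)(I-uu^\top).$$
As $R\to0$, one has $H=R^{-1}(I-uu^\top)+O(R)$, locally uniformly in $z$.

Suppose that $D=\infty$. Let $J$ be the Jacobi tensor on $u^\perp$ with $J(0)=0$ and $J'(0)=I$. The Wronskian identity gives $dH/dR=-(J^\top J)^{-1}$ on $u^\perp$, and this has norm at most $R^{-2}$ by Rauch's theorem (compare Heintze and Im Hof, 1977). Thus $H$ is bounded and uniformly continuous for $z$ in a compact set and $R\ge1$. The covariant derivative of $u$ in $z$ is $-H$, so $(u,R)$ is Lipschitz in $z$ on this range. It follows that $H$ is tame on $R\ge1$.

*Step 2: The model score.* If $D<\infty$, take $\lambda=\lambda_K(D+2\rho)$, with $\rho$ so small that $D+2\rho$ is admissible. If $D=\infty$, take $\lambda=\lambda_*$. Let $\phi(R)$ be the radial solution of $\Delta\phi=-\lambda\phi$ on $\mathbb M^m_K$ with $\phi(0)=1$. Then $g=-\phi'/\phi$ satisfies
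$$g'+(m-1)\,\mathrm{ct}_K\,g=\lambda+g^2,\qquad g(0)=0.\tag{4}$$
If $D<\infty$, then $g$ is nonnegative and bounded on $[0,D+\rho]$. If $D=\infty$, then $0\le g\le(m-1)\kappa/2$ everywhere, because (4) gives $g'>0$ at the lower value and $g'<0$ at the upper value.

*Step 3: Transfer to $\mathcal M$.* Let $\bar H_z(R)=m\,\mathbb E_UH(z,U,R)$, so that $\bar H_z\succeq(m-1)\mathrm{ct}_K\,I$. Define a matrix $B(R)$ by
$$B'+\bar H_{z_0}B=(\lambda+g^2)I,\qquad B(0)=0.\tag{5}$$
Since $\bar H_{z_0}=(m-1)R^{-1}I+O(R)$, this is a regular linear equation for $R^{m-1}B$. Its solution satisfies $B/R\to(\lambda/m)I$ and $B'\to(\lambda/m)I$ as $R\to0$.

For a unit vector $v$, (4) and (5) give, almost everywhere,
$$(\mathrm{sn}_K^{m-1}|Bv|)'\le\mathrm{sn}_K^{m-1}(\lambda+g^2)=(\mathrm{sn}_K^{m-1}g)'.$$
Hence $|Bv|\le g$.

Put $\Psi(z,y)=-B(R)^\top u$. For $e\in\mathbb R^m$,
$$\partial\Psi\,e=(B')^\top uu^\top e+B^\top He-B^\top\Gamma_z(e)u,$$
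where the matrix $\Gamma_z(e)$ comes from the rotation of the frame. As $R\to0$, $\partial\Psi\to(\lambda/m)I$. So $\Psi$ and $\partial\Psi$ are continuous across the diagonal, and they are tame for bounded $R$ by compactness. If $D=\infty$, then $B$ and $B'$ are bounded and uniformly continuous on $[1,\infty)$ by (4) and (5), and Step 1 gives tameness on $R\ge1$.

Now fix $R$ and average over $u$. This gives
$$\mathbb E_U\Psi=0,\qquad\mathbb E_U\langle\Psi,v\rangle^2=\frac{|Bv|^2}m\le\frac{g^2}m,\qquad\mathbb E_U\partial\Psi=\frac{\lambda+g^2}mI+\frac{B^\top(\bar H_z-\bar H_{z_0})}m.$$
By Step 1, the last term tends to zero as $z\to z_0$, uniformly in $R$. Thus (3) holds on a small ball about $z_0$, with $A=(\lambda+\mathbb Eg(R)^2)/m$. ∎

From now on, $r$ is a constant multiple of $r_n$. Let $\mathcal G\subset\mathcal X_0$ be a grid of mesh $h/\log n$, so that $|\mathcal G|=n^{\theta+o(1)}$. For $x\in\mathcal G$, put $w_i=W((X_i-x)/h)$. If $f_x$ are uniformly bounded deterministic functions, Bernstein's inequality shows that, with probability tending to one,
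$$\max_{x\in\mathcal G}\Big|\sum_iw_if_x(Y_i)-\mathbb E\sum_iw_if_x(Y_i)\Big|\le N^{2/3}.\tag{6}$$

**Lemma A.2.** There is an $\Omega$-valued estimator $\tilde\mu$ such that $\max_{x\in\mathcal G}d(\tilde\mu(x),\mu(x))\to0$ in probability, uniformly over $\mathcal P$.

*Proof.* Choose a loss $\ell(z,y)$ as follows.

- If $D<\infty$, take $\ell=d^2$.
- In Theorem 3.1 with $D=\infty$, take $\ell=\log\cosh(\kappa d)$. Its Hessian is at least $\kappa^2(I-uu^\top)$.
- In Theorem 3.2, average a Busemann function over the stabilizer of a point and transport it by isometries. Busemann functions on these spaces are convex, 1-Lipschitz and have constant positive Laplacian. Their higher derivatives are therefore bounded, by elliptic estimates and homogeneity.

In each case the gradient and the Hessian are tame near $\Omega$. Every noise law at $z\in\Omega$ satisfies $\mathbb E\nabla\ell(z,Y)=0$ and $\mathbb E\,\mathrm{Hess}\,\ell(z,Y)\succeq cI$ for a fixed $c>0$.

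By (6) and tameness, $\sum_iw_i\ell(\cdot,Y_i)$ has gradient $o(N)$ at $\mu(x)$, and its Hessian is at least $c'NI$ on a ball of fixed radius about $\mu(x)$. It therefore has a strict local minimizer within $o(1)$ of $\mu(x)$.

In nonpositive curvature, this point is the unique global minimizer by convexity. For $K>0$, the observations of positive weight lie in a ball about $\mu(x)$ of radius less than $\pi/(2\sqrt K)$. By Afsari (2011, Theorem 2.1), the global minimizer is then unique and is the only critical point in that ball. Let $\tilde\mu(x)$ be a point of $\Omega$ nearest to the global minimizer. ∎

**Proof of (U).** Fix $\epsilon\in(0,1/4)$ and put $r=(1+\epsilon)r_n$. By (2), one can choose $\lambda<\lambda_*$ and $\delta>0$ such that $3\delta m/\lambda\le\epsilon$ and
$$r^2N\Big(\frac{2\lambda}mc_W-2\delta\int W\Big)\ge(1+\epsilon)\theta\log n.\tag{7}$$

Cover $\Omega$ by finitely many balls carrying $(\lambda,\delta)$-scores. Choose $\rho_0>0$ so small that

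- each ball of radius $4\rho_0$ centered in $\Omega$ lies in a member of the cover;
- $3\rho_0$ is less than the margin $\rho$ of each score;
- over distances up to $2\rho_0$, each $\partial\Psi$ changes by at most $\delta$, and the frame velocity of a unit-speed geodesic changes by at most $\epsilon$.

For $x\in\mathcal G$, select a score whose ball contains the $4\rho_0$-ball about $\tilde\mu(x)$, and put
$$G(z)=\sum_iw_i\Psi(z,Y_i).$$
Let $\hat\mu_n(x)$ be a measurably chosen zero of $G$ within $\rho_0$ of $\tilde\mu(x)$. If there is none, let $\hat\mu_n(x)=\tilde\mu(x)$. Extend $\hat\mu_n$ to $\mathcal X_0$ by using a nearest grid point, which adds $o(r)$ to the error.

Fix $x\in\mathcal G$ and write $\mu=\mu(x)$. Consider any score of the cover whose ball contains the $3\rho_0$-ball about $\mu$. Put $w=W((X-x)/h)$, and let $A=A(X)$ be the number in (3) for $\nu_X$.

If $w>0$, then $d(\mu,\mu(X))\le r(1-w)$. So for $|v|=1$ and $\xi=\langle\Psi(\mu,Y),v\rangle$, (3) and tameness give
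$$\mathbb E[\xi\mid X]\le(A+\delta+o(1))\,r(1-w),\qquad\mathbb E[\xi^2\mid X]\le A-\frac\lambda m+o(1).$$
Expand the exponential to second order. The two terms containing $Aw^2$ cancel, and
$$\mathbb Ee^{2rw\xi}\le1+2r^2\,\mathbb E[Aw]-r^2h^p\Big(\frac{2\lambda}mc_W-2\delta\int W-o(1)\Big).$$
Put $\bar A=n\mathbb E[Aw]$. Markov's inequality and (7) yield
$$\mathbb P[\langle G(\mu),v\rangle\ge r\bar A]\le n^{-(1+\epsilon)\theta+o(1)}.$$
Take a union bound over $\mathcal G$, the finitely many scores, and a fixed fine net of unit vectors. With probability tending to one, $|G(\mu)|\le(1+\epsilon)r\bar A$ in all these cases.

Next, $\bar A\ge(\lambda/m)\,n\mathbb Ew$. By (3), (6) and the choice of $\rho_0$, with probability tending to one,
$$\|\partial G(z)-\bar AI\|\le3\delta\,n\mathbb Ew\le\epsilon\bar A\qquad\text{whenever }d(z,\mu)\le2\rho_0.$$
Integration along geodesics gives
$$|G(\exp_\mu v)-G(\mu)-\bar Av|\le2\epsilon\bar A|v|\qquad\text{for }|v|\le2\rho_0.$$
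Put $r'=(1+\epsilon)r/(1-2\epsilon)$. Every zero of $G$ within $2\rho_0$ of $\mu$ then lies within $r'$ of $\mu$. A zero exists by Brouwer's theorem, since $v\mapsto v-G(\exp_\mu v)/\bar A$ maps the closed ball of radius $r'$ into itself.

Together with Lemma A.2, this shows that $\mathrm{err}(\hat\mu_n)\le r'+o(r)$ with probability tending to one. As $\epsilon$ is arbitrary, (U) follows. ∎

**Proof of (L).** Here $\mathcal M$ is a model space or a space as in Theorem 3.2. Fix $\epsilon\in(0,1)$. Choose a finite $D'\le D$ such that the first Dirichlet eigenvalue $\lambda'$ of a ball of radius $D'$ satisfies $(1-\epsilon)\lambda'\le\lambda_*$.

Let $\chi(z,\cdot)\ge0$ be the $L^2$-normalized first eigenfunction of the ball about $z$, extended by zero. Then $\chi(z,y)^2dy$ is a noise law at $z$. Any two points are exchanged by an isometry, so $\chi$ is symmetric, it is Lipschitz in each variable, and $|\nabla_z\chi|=|\nabla_y\chi|$.

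Let $\gamma$ be a unit-speed geodesic through the center $o=\gamma(0)$ of $\Omega$. Dominated convergence and irreducibility of the action of the stabilizer give
$$\mathcal H^2(t):=\int\big(\chi(\gamma(t),y)-\chi(o,y)\big)^2dy=(1+o(1))\frac{\lambda't^2}m\qquad(t\to0).\tag{8}$$
By Hopf's lemma, $\mathrm{vol}\{0<\chi(o,\cdot)<s\}\le Cs$.

Put $r=(1-\epsilon)r_n$. Choose $n^{\theta+o(1)}$ points $x_j\in\mathcal X_0$ at mutual distances at least $(2+2^{1/\beta})h$. For independent uniform signs $s_j$, define
$$\mu_s(x)=\gamma\Big(r\sum_js_jW\big((x-x_j)/h\big)\Big),$$
and let $\nu_x$ have density $\chi(\mu_s(x),\cdot)^2$. Each bump has Hölder constant $L$, and different supports are at least $2^{1/\beta}h$ apart. So these models belong to $\mathcal P$ for large $n$. An estimator with error less than $r$ recovers every sign.

Condition on the design. By Bernstein's inequality, one may assume that each bump contains $O(N)$ design points and that their squared weights sum to $(1+o(1))c_WN$.

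Fix a bump. Let $P_\pm$ be the joint laws of its responses under the two signs, and let $P_0$ be their law when all centers equal $o$. For either sign, put $t_i=\pm rw_i$ and
$$\zeta_i=\frac{\chi(\gamma(t_i),Y_i)}{\chi(o,Y_i)}-1.$$
Under $P_0$, $\mathbb E\zeta_i=-\mathcal H^2(t_i)/2$ and $\mathbb E\zeta_i^2\le\mathcal H^2(t_i)$. By (2) and (8),
$$2\sum_i\mathcal H^2(t_i)\le(1-\epsilon+o(1))\,\theta\log n.$$

The $P_0$-probability that $\chi(o,Y_i)<r\log n$ for some $i$ is $O(Nr^3\log^3n)=o(1)$. Outside this event, $\max_i|\zeta_i|\le C/\log n$. The sums $\sum\zeta_i$ and $\sum\zeta_i^2\mathbf 1\{|\zeta_i|\le1\}$ have variance $O(\log n)$. By Chebyshev's inequality, the likelihood ratios $\Lambda_\pm=\prod_i(1+\zeta_i)^2$ satisfy
$$\log\Lambda_\pm\ge2\sum_i\zeta_i-(1+o(1))\sum_i\zeta_i^2\ge-(1-\epsilon/2)\,\theta\log n$$
with $P_0$-probability tending to one.

The Bayes error for this sign is therefore
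$$\frac12\int\min(dP_+,dP_-)\ge\frac12\mathbb E_0\min(\Lambda_+,\Lambda_-)\ge\frac14n^{-(1-\epsilon/2)\theta}.$$
Given the design, the bumps are independent experiments with independent signs. The probability of recovering all signs is at most $\exp(-n^{\epsilon\theta/2+o(1)})$, which tends to zero. ∎

### A.2 Proofs for Section 3.3

Rescale the metric so that $\kappa=1$.

**Proof for Lemma 3.3.** If $y\in\{z,z'\}$, both sides of each inequality vanish. Otherwise, put $R=d(y,z)$, $R'=d(y,z')$ and $E=E_y(z,z')\in[0,t]$. Let $\alpha,\alpha'$ be the angles at $z,z'$ in the hyperbolic comparison triangle.

The function $\varphi$ lies below its comparison function and agrees with it at both endpoints. Hence $a\ge\cos\alpha$ and $c\ge\cos\alpha'$. The hyperbolic law of cosines gives
$$\cos\alpha+\cos\alpha'=(\coth R+\coth R')\frac{\cosh t-\cosh(t-E)}{\sinh t}\ge4\sinh\frac E2\cdot\frac{\sinh(t-E/2)}{\sinh t}.$$
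For fixed $E>0$, the last ratio increases with $t$. Replacing $t$ by $E$ gives the first inequality in (1). For $E=0$ that inequality is immediate.

Let $s$ be the semiperimeter. The half-angle formulas give
$$\tan\frac\alpha2\tan\frac{\alpha'}2=\frac{\sinh(s-t)}{\sinh s}\le e^{-t}.$$
Therefore $(1-a)(1-c)\le e^{-2t}(1+a)(1+c)$, where degenerate triangles are covered by continuity. This rearranges to $a+c\ge(1+ac)\tanh t$. Finally, $1+ac\ge1-|a|$. ∎

**Proof for Lemma 3.4.** The proof is a leave-one-out argument in the manner of Bousquet and Elisseeff (2002). Related arguments for Fréchet means appear in Schötz (2026).

Put $L_i=w_i\psi_i$ and $f_i=L_i\,(d(Y_i,\cdot)-d(Y_i,\mu))$, and let $\bar f_i=\mathbb Ef_i$. Each $f_i$ is convex and $L_i$-Lipschitz. The sums $\sum f_i$ and $\sum\bar f_i$ have the same directional derivatives at $\mu$ as $F_n$ and $F$, so they have the same slopes there.

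For $\tau>0$, let $z_\tau$ minimize $\sum f_i+d^2(\mu,\cdot)/(2\tau)$, and let $z^i_\tau$ be the minimizer with $f_i$ omitted. Each objective exceeds its minimum by at least $1/(2\tau)$ times the squared distance to its minimizer. Consequently,
$$\frac{d^2(\mu,z_\tau)}\tau\le-\sum_if_i(z_\tau),\qquad d(z_\tau,z_\tau^i)\le\tau L_i.$$
Since $z^i_\tau$ is independent of $f_i$,
$$-\mathbb Ef_i(z_\tau)\le-\mathbb E\bar f_i(z^i_\tau)+\tau\mathbb EL_i^2\le-\mathbb E\bar f_i(z_\tau)+2\tau\mathbb EL_i^2.$$
Put $s_\tau=d(\mu,z_\tau)/\tau$ and sum over $i$. This gives $\mathbb Es_\tau^2\le b\,\mathbb Es_\tau+2V^2$, so $(\mathbb Es_\tau^2)^{1/2}\le b+\sqrt2V$.

By minimality, the slope of $\sum f_i$ at $z_\tau$ is at most $s_\tau$. The slope is lower semicontinuous, and $z_\tau\to\mu$ as $\tau\to0$. Fatou's lemma completes the proof. ∎

**Proof for Theorem 3.5.** i) Let $S=S_1(\eta)$. Along the geodesic between two points $z,z'\in S$, the initial derivative of $F_n$ is at least $-\eta$ and the final derivative is at most $\eta$. By Lemma 3.3,
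$$\sum_iw_i\tanh\frac{E_{Y_i}(z,z')}2\le\eta.\tag{9}$$

The set $S$ is bounded, because $z\in S$ implies
$$d(z,Y_1)-2F_n(Y_1)\le F_n(z)-F_n(Y_1)\le\eta\,d(z,Y_1).$$
Choose $z_0,z_1\in S$ with $d(z_0,z_1)\ge\mathrm{diam}\,S-\eta/2$, and put $\pi=d(z_0,\cdot)$.

Fix $z,z'\in S$. Add (9) for the pairs $(z,z')$, $(z_0,z)$ and $(z_0,z')$, and twice for $(z_0,z_1)$. Since $\tanh$ is subadditive on $[0,\infty)$, there is an index $i$ for which $E=E_{Y_i}$ satisfies
$$E(z,z')+E(z_0,z)+E(z_0,z')+2E(z_0,z_1)\le2\,\mathrm{artanh}(5\eta)\le11\eta.\tag{10}$$

Let $f=\pm(d(Y_i,\cdot)-d(Y_i,z_0))$, with the sign chosen so that $f(z_1)\ge0$. Then
$$f(z)\ge f(z_1)-d(z,z_1)\ge-E(z_0,z_1)-\eta/2.$$
Since $\pi(z)=|f(z)|+E(z_0,z)$, it follows that
$$0\le\pi(z)-f(z)\le E(z_0,z)+2E(z_0,z_1)+\eta.$$
The same holds for $z'$. Using (10),
$$d(z,z')=|f(z)-f(z')|+E(z,z')\le|\pi(z)-\pi(z')|+12\eta.$$

ii) For $q=2$, the derivative of $F_n$ increases by at least $t$ along a geodesic of length $t$. So $d(z,\hat\mu)\le\eta$ for $z\in S_2(\eta)$.

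Take any unit-speed geodesic from such a point $z$, and let $a_i\in[-1,1]$ be the initial rate of decrease of $d(Y_i,\cdot)$. Then
$$\sum_iw_id(Y_i,\hat\mu)a_i\le\sum_iw_id(Y_i,z)a_i+d(z,\hat\mu)\le2\eta.$$
Thus $z$ belongs to the set $S_1(2\eta/\hat T)$ formed with the weights $w_id(Y_i,\hat\mu)/\hat T$, and i) applies. ∎

**Proof for Corollary 3.6.** The functions $y\mapsto(d(y,\mu)-d(y,z))/d(\mu,z)$ take values in $[-1,1]$ and have nonpositive mean under $\nu_x$. Hence $b\le2Lh^\beta$. Changing $Y_i$ changes $|\nabla F_n|(\mu)$ by at most $2w_i$. The claim follows from Lemma 3.4 and the bounded differences inequality. ∎

### A.3 Proof for Section 3.4

**Proof for Theorem 3.7.** Again let $\kappa=1$. Put $p_i=w_i\psi_i$, $T=\sum p_i$ and $\bar T=\mathbb ET$, so that $\bar T\ge\Theta$. One may assume $V\le\Theta$, since the bound is trivial otherwise. Let $\eta=|\nabla F_n|(\mu)$ and $e=2\eta/u$.

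Suppose that $t=d(\mu,\hat\mu)$ satisfies $\tanh t\ge u$. Let $a_i,c_i$ be as in Lemma 3.3 for $y=Y_i$ and the geodesic from $\mu$ to $\hat\mu$. The first variation formula gives $a_i=\cos\angle_\mu(Y_i,\hat\mu)$.

By the definition of the slope, $\sum p_ia_i\le\eta$. Also, $\sum p_ic_i\le\eta$. For $q=1$ this sum is nonpositive. For $q=2$, minimality gives $\sum w_id(Y_i,\hat\mu)c_i\le0$, so the sum is at most $t$, and $t\le\eta$ by strong convexity. Lemma 3.3 now yields
$$\sum_ip_i(1-|a_i|)\le e,\qquad\sum_ip_ia_i\ge-e.$$
Let $\mathcal I=\{i:a_i>0\}$ and $T_+=\sum_{i\in\mathcal I}p_i$. Then $2T_+\ge\sum p_i(|a_i|+a_i)\ge T-2e$.

For $Y_j\ne\mu$, define
$$Q_j=\sum_ip_i\big(1-2(\cos\angle_\mu(Y_i,Y_j))_+\big),\qquad Z_j=(\Theta-Q_j)_+,$$
and put $Z_j=0$ if $Y_j=\mu$. For $i,j\in\mathcal I$, the triangle inequality for angles gives
$$1-\cos\angle_\mu(Y_i,Y_j)\le2(1-a_i)+2(1-a_j).$$
Hence $Q_j\le6e+4T_+(1-a_j)$ for $j\in\mathcal I$. Multiplying by $p_j$ and summing,
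$$\sum_jp_jZ_j\ge T_+(\Theta-10e).$$
If $e\le\Theta/20$ and $T\ge\bar T/2$, then $T_+\ge\bar T/5$, and the right-hand side is at least $\bar T\Theta/10$.

Given $Y_j$, the terms of $Q_j$ with $i\ne j$ are independent. Their sum has mean at least $\Theta-\mathbb Ep_j\ge\Theta-V$ and variance at most $V^2$. The remaining term is $-p_j$. Thus $\mathbb E[Z_j\mid Y_j]\le2V+p_j$, and
$$\mathbb E\sum_jp_jZ_j\le2V\bar T+V^2\le3V\bar T.$$
Markov's inequality, Lemma 3.4 and $\mathbb E|T-\bar T|\le V$ now give
$$\begin{aligned}\mathbb P[\tanh t\ge u]&\le\mathbb P\Big[e>\frac\Theta{20}\Big]+\mathbb P\Big[T<\frac{\bar T}2\Big]+\mathbb P\Big[\sum_jp_jZ_j\ge\frac{\bar T\Theta}{10}\Big]\\&\le\frac{40(b+\sqrt2V)}{u\Theta}+\frac{2V}\Theta+\frac{30V}\Theta\le\frac{90(b+V)}{u\Theta}.\end{aligned}$$
∎
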